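# ON THE LIMITS OF SHRINKING THE DATA IN THE GAUSSIAN KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking the data before applying the Gaussian kernel can lower the integrated squared error. We determine how much can be gained at a fixed non-normal density $f\in L^2(R^d)$, allowing every affine map of the data and every window matrix. Split off the largest independent normal component of $f$, and let $k$ be the dimension of the rest. The minimal mean integrated squared error has the same order as that of the ordinary estimator for this $k$-dimensional part, and so is at least of order $n^{-4/(4+k)}$. No smoothness or moment is assumed. We find the exact constant at this rate and, for $d=1$, the limiting efficiency of shrinking. If a moment of some positive order is finite, the bound holds almost surely even for parameters chosen with knowledge of both the sample and $f$, and cross-validation attains it.

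## 1. Introduction

A Gaussian kernel estimate is more dispersed than its sample, and several authors have corrected this by pulling the data towards their centre. See Fryer [7], Silverman and Young [14], Jones [11] and West [18]. Usually the amount of shrinking is tied to the window width $h$. Takeuchi [16] treated it as a free parameter $s$ in

$$\frac1{nh}\sum_{j=1}^n\phi\Big(\frac{x-X_j/s}{h}\Big),\tag{1.1}$$

where $\phi$ is the standard normal p.d.f. He proved limit theorems for a related scale parameter. In his simulations, with $n\le200$, the best $s$ saved between 11 and 28 per cent of the integrated squared error.

In this paper we ask how far this device can be taken. Let $X,X_1,X_2,\dots$ be i.i.d. with p.d.f. $f\in L^2(R^d)$, and let $\phi_H$ be the p.d.f. of $N(0,H)$. We enlarge (1.1) to

$$\hat f_n(x;\theta)=\frac1n\sum_{j=1}^n\phi_H(x-AX_j-a),\qquad\theta=(A,a,H).\tag{1.2}$$

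Here $A$ is any $d\times d$ matrix, $a\in R^d$, and $H$ is positive definite. Let $Z$ denote a standard normal vector independent of everything else. The expectation of (1.2) is the p.d.f. $T_\theta f$ of $AX+a+H^{1/2}Z$, with characteristic function

$$\varphi_{T_\theta f}(t)=\exp(ia\cdot t-t^\top Ht/2)\,\varphi_f(A^\top t).\tag{1.3}$$

Write $\|\cdot\|$ for the $L^2$ norm and $ISE_n(\theta)=\|\hat f_n(\cdot;\theta)-f\|^2$. Its mean is

$$M_n(\theta)=\|T_\theta f-f\|^2+\frac{v(H)-\|T_\theta f\|^2}{n},\qquad v(H)=\det(4\pi H)^{-1/2}.\tag{1.4}$$

The minimal errors without and with shrinking are

$$R_n(f)=\inf_HM_n(I,0,H),\qquad R_n^*(f)=\inf_\theta M_n(\theta).$$

An example shows that their orders can differ. Suppose that

$$X=(Y,G),\qquad Y\in R^k,\qquad G\sim N(0,I_{d-k})\text{ independent of }Y,\tag{1.5}$$

and let $g$ be the p.d.f. of $Y$. Dividing $G$ by $s>1$ and smoothing it with window width $(1-s^{-2})^{1/2}$ causes no bias, although this width does not tend to 0. In the extreme case $A=I_k\oplus0$, $a=0$, $H=S\oplus I_{d-k}$, the estimator is the ordinary estimator of $g$ multiplied by the p.d.f. of $G$. Hence

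$$R_n^*(f)\le(4\pi)^{-(d-k)/2}R_n(g).\tag{1.6}$$

The model (1.5) is familiar from projection pursuit and non-Gaussian component analysis; see Friedman *et al.* [6] and Blanchard *et al.* [2].

Our main result is that this example is the only way to gain more than a constant factor. Choose affine coordinates in which (1.5) holds with the smallest possible $k$, where $k=d$ is allowed. Then for every non-normal $f\in L^2$ there is a $c>0$ such that

$$R_n^*(f)\ge c\,R_n(g)\quad\text{and}\quad R_n^*(f)\ge c\,n^{-4/(4+k)}\qquad\text{for large }n.\tag{1.7}$$

For the ordinary estimator on the line, the rate $n^{-4/5}$ goes back to Rosenblatt [13]. The closest work on shrinking is Jones [11], who expanded the bias of the variance-corrected estimator for smooth $f$ on the line. Its leading term vanishes for a normal density. Nonlinear movements of the data can reduce the order of the bias for general smooth densities; see Choi and Hall [5] and Hall and Minnotte [9]. Such expansions do not yield (1.7). The infimum runs over a noncompact set, the window may be very elongated, and the bias of a rough density need not have a leading term. We know of no earlier lower bound for (1.1) or (1.2) with unrestricted parameters.

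In section 2 we describe all parameters with small bias. In section 3 we prove (1.7) by an inequality in the frequency domain. Section 4 gives the limit of $n^{4/(4+k)}R_n^*(f)$ and, for $d=1$, that of $R_n^*(f)/R_n(f)$. In section 5, under a moment condition, we treat parameters chosen from the data and return to the simulations of [16].

## 2. Assumptions and the parameters with small bias

We use the following conditions.

(A.1) $f\in L^2(R^d)$, and $f$ is not a normal density.

(A.2) $E|X|^\gamma<\infty$ for some $\gamma>0$.

Condition (A.1) is in force throughout, while (A.2) is needed only in section 5. Normal densities are excluded because $A=0$ gives $R_n^*(f)=0$ for them. We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a tuple of these. The letters $K$ and $c$ denote positive constants which may depend on $f$ and may change from line to line. We use $T_\theta f$ and $\phi_H*f$ also for singular $H\ge0$.

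A nonsingular affine change of coordinates permutes the estimators (1.2) and multiplies all errors by one constant. So in sections 2 to 4 we suppose that (1.5) holds with $k$ minimal. Then $1\le k\le d$ and $g\in L^2(R^k)$. Moreover $Y$ *has no normal factor*: no nonsingular affine image of $Y$ has a normal coordinate independent of the others. Subscripts 1 and 2 on matrices and shifts refer to the blocks of (1.5), the second being absent if $k=d$.

We need two standard formulas. Let $U$ be a random vector, let $\eta=(C,a,\Sigma)$ with $C$ injective and $\Sigma\ge0$, and put $W_\eta=CU+a+\Sigma^{1/2}Z$. Suppose that $0<r_n\to0$ and that such triples $\eta_n$ satisfy $(\eta_n-\eta)/r_n\to(B,b,Q)$. Then, for every Schwartz function $u$,

$$\frac{Eu(W_{\eta_n})-Eu(W_\eta)}{r_n}\to E\Big[(BU+b)\cdot\nabla u(W_\eta)+\tfrac12\operatorname{tr}\{Q\nabla^2u(W_\eta)\}\Big].\tag{2.1}$$

To see this, differentiate along the segment from $\eta$ to $\eta_n$. No moment of $U$ is required. Indeed, near $\eta$ we have $|U|\le\mathrm{const}\,(1+|W|+|Z|)$, so that $|U||\nabla u(W)|\le\mathrm{const}\,(1+|Z|)$.

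Next define, in the sense of distributions,

$$L_{B,b,Q}f=\tfrac12\operatorname{tr}(Q\nabla^2f)-\operatorname{div}\{(Bx+b)f\}.$$

For $Q\ge0$ put

$$\theta(\tau)=\Big(e^{\tau B},\ \int_0^\tau e^{sB}b\,ds,\ \int_0^\tau e^{sB}Qe^{sB^\top}ds\Big).$$

The operators $T_{\theta(\tau)}$ form a strongly continuous semigroup on $L^2$. Its adjoint is an Ornstein–Uhlenbeck semigroup and preserves the Schwartz space. Testing against Schwartz functions therefore gives

$$T_{\theta(\tau)}f-f=\int_0^\tau T_{\theta(s)}L_{B,b,Q}f\,ds\qquad\text{whenever }L_{B,b,Q}f\in L^2.\tag{2.2}$$

The first lemma is the usual argument for convergence of types; see Billingsley [1]. The use of a limiting projection in the second is borrowed from the theory of operator decomposability; see Urbanik [17].

**LEMMA 2.1.** *Let $U_n$ converge in law to a vector $U$ which has a p.d.f. If $C_nU_n+a_n+\Sigma_n^{1/2}Z$ is tight, then $(C_n,a_n,\Sigma_n)$ is bounded.*

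PROOF. Otherwise divide by $|(C_n,a_n,\Sigma_n^{1/2})|$ and pass to a subsequence. We obtain $CU+a+FZ=0$ a.s. with $(C,a,F)\ne0$. This is impossible, since $(U,Z)$ has a p.d.f. ∎

**LEMMA 2.2.** (i) *If $CY+a+S^{1/2}Z$ has the law of $Y$, then $S=0$.*

(ii) *If $q\cdot\nabla g=\ell g$ as distributions, for a vector $q$ and an affine function $\ell$, then $q=0$ and $\ell=0$.*

PROOF. (i) By iteration $Y$ has the law of $C^mY+a_m+S_m^{1/2}Z$, where $S_m=\sum_{j<m}C^jS(C^j)^\top$. By Lemma 2.1 the sequences $C^m$, $a_m$ and $S_m$ are bounded. Thus $S_m$ increases to a limit $S_\infty$. The eigenvalues of $C$ have modulus at most 1, and those of modulus 1 are semisimple. Along some subsequence their powers all tend to 1, so that $C^m$ tends to a projection $\Pi$, and also $a_m\to a_\infty$.

Since $C^mS_\infty(C^m)^\top=S_\infty-S_m\to0$, we have $\Pi S_\infty^{1/2}=0$. Now $Y$ has the law of $\Pi Y+a_\infty+S_\infty^{1/2}Z$. It follows that $(I-\Pi)Y$ is normal and independent of $\Pi Y$. As $Y$ has no normal factor, $\Pi=I$. Hence $S_\infty=0$ and $S=0$.

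(ii) If $q=0$, then $\ell$ vanishes on a set of positive measure, so $\ell=0$. Otherwise choose coordinates in which $q$ is the first unit vector, and write $\ell(y)=\alpha y_1+\beta(y_2,\dots,y_k)$. The equation gives

$$g(y)=g_0(y_2,\dots,y_k)\exp(\alpha y_1^2/2+\beta y_1).$$

Integrability forces $\alpha<0$. Then the coordinate $y_1+\beta/\alpha$ is normal and independent of $y_2,\dots,y_k$, which is excluded. ∎

The next proposition shows that a parameter with small bias can be replaced by one near the identity which smooths only in the $k$ directions of $Y$.

**PROPOSITION 2.3.** *There are $\delta_0,K>0$ with the following property. Let $\theta=(A,a,H)$ with $H>0$, and suppose that $\delta=\|T_\theta f-f\|\le\delta_0$. Then there is a $\tilde\theta=(\tilde A,\tilde a,S\oplus0)$, with $S$ a positive definite $k\times k$ matrix, such that*

$$T_{\tilde\theta}f=T_\theta f,\qquad|\tilde A-I|+|\tilde a|+|S|\le K\delta,\qquad\det H\le(1+K\delta)\det S.\tag{2.3}$$

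PROOF. The affine maps preserving the law of $Y$ form a group $\mathcal G$, which is compact by Lemma 2.1. Averaging over $\mathcal G$ gives a fixed point and an invariant inner product. The assertion is unaffected by an affine change of $Y$, so we may suppose that $\mathcal G$ is a closed group of orthogonal matrices. Let $\mathfrak g$ be its Lie algebra.

Write $A=(C,F)$, where $C$ has $k$ columns, and put $\Sigma=H+FF^\top$. Then $T_\theta f$ is the p.d.f. of $CY+a+\Sigma^{1/2}Z$. Put

$$\eta=(C,a,\Sigma),\qquad\eta_0=(J,0,0\oplus I_{d-k}),\qquad J=(I_k,0)^\top.$$

Replace $C$ by $CO$, where $O\in\mathcal G$ minimizes $|CO-J|$. This does not change the p.d.f. For $B\in\mathfrak g$ the function $|Ce^{-sB}-J|=|C-Je^{sB}|$ is now minimal at $s=0$. Hence $C_1-I$ is orthogonal to $\mathfrak g$. We claim that

$$|\eta-\eta_0|\le K\delta\qquad\text{for small }\delta.\tag{2.4}$$

If not, there is a sequence with $\delta_n\to0$, $r_n=|\eta_n-\eta_0|>0$ and $\delta_n/r_n\to0$.

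We first show that $r_n\to0$. Convergence of p.d.f.'s to $f$ in $L^2$ implies convergence in law. So $\eta_n$ is bounded by Lemma 2.1, and every limit point $(C,a,\Sigma)$ represents the law of $X$. Apply Lemma 2.2 (i) to the first $k$ coordinates. It gives $\Sigma_{11}=0$, whence $\Sigma_{12}=0$, $C_1\in\mathcal G$ and $a_1=0$. Given these coordinates, the others have the law $N(C_2Y+a_2,\Sigma_{22})$, which must be $N(0,I)$. Thus $C_2=0$, $a_2=0$ and $\Sigma_{22}=I$. The choice of $O$ forces $C_1=I$, so the only limit point is $\eta_0$.

Along a subsequence, $(\eta_n-\eta_0)/r_n$ tends to a triple $(B,b,Q)$ of norm one. Here $Q_{11}\ge0$, and $B_1$ is orthogonal to $\mathfrak g$. Since $\delta_n/r_n\to0$, formula (2.1) gives

$$E\Big[(BY+b)\cdot\nabla u(X)+\tfrac12\operatorname{tr}\{Q\nabla^2u(X)\}\Big]=0$$

for every Schwartz function $u$. As $G$ has all moments, smooth truncation extends this to $u(y,z)=u_1(y)p(z)$, with $u_1$ Schwartz and $p$ a polynomial. We make three choices of $p$.

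Taking $p=1$ gives $L_{B_1,b_1,Q_{11}}g=0$. By (2.2) the corresponding semigroup fixes $g$, so $Q_{11}=0$ by Lemma 2.2 (i). The semigroup then consists of elements of $\mathcal G$. Therefore $b_1=0$ and $B_1\in\mathfrak g$, and so $B_1=0$.

Taking $p=z_i$ now gives $(Q_{21}\nabla g)_i=(B_2y+b_2)_i\,g$. By Lemma 2.2 (ii), $Q_{21}$, $B_2$ and $b_2$ vanish.

Taking $p=z_iz_j$ gives $Q_{22}=0$. So $(B,b,Q)=0$, and this contradiction proves (2.4).

Finally put

$$\tilde A=\begin{pmatrix}C_1&\Sigma_{12}\Sigma_{22}^{-1/2}\\C_2&\Sigma_{22}^{1/2}\end{pmatrix},\qquad\tilde a=a,\qquad S=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}.$$

This parameter has the same triple $\eta$, so $T_{\tilde\theta}f=T_\theta f$. Since $\Sigma\ge H>0$, we have $S>0$ and $\det H\le\det\Sigma=\det\Sigma_{22}\det S$. The bounds in (2.3) now follow from (2.4). ∎

## 3. Order of the minimal error

Proposition 2.3 is enough for the bound $n^{-4/(4+k)}$. For a rough density, however, the bias of the ordinary estimator can be much larger than $|S|$. We must show that a small affine map cannot cancel this bias, whatever the shape of the window.

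The following inequality does this. It is a discrete-time relative of the maximal regularity estimates for Ornstein–Uhlenbeck operators in Bramanti *et al.* [3] and Priola [12]. We give a direct proof, since we need a constant independent of $H$.

**LEMMA 3.1.** *There is a constant $K_d$, depending only on $d$, such that*

$$\|\phi_H*f-f\|\le K_d\big(\|T_\theta f-f\|+\epsilon\|f\|\big)$$

*for every p.d.f. $f\in L^2(R^d)$, every $0<\epsilon\le1/2$, and every $\theta=(A,a,H)$ with $H\ge0$ and $|A-I|\le\epsilon$.*

PROOF. Put $V=A^\top$, $\psi=|\varphi_f|$, $q(t)=t^\top Ht/2$, $m=1-e^{-q}$ and $\lambda=(1-\epsilon)^d$. Note that $\lambda\le|\det V|$ and $\epsilon\le1-\lambda\le d\epsilon$. By (1.3),

$$\psi(t)\le\lambda e^{-q(t)}\psi(Vt)+r(t),\qquad r(t)=|\varphi_{T_\theta f}(t)-\varphi_f(t)|+(1-\lambda)\psi(Vt).$$

By Parseval's formula it suffices to prove $\|m\psi\|\le K_d\|r\|$. As $\psi\le1$ and $\lambda<1$, iteration gives

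$$\psi(t)\le\sum_{j\ge0}w_j(t)\,r(V^jt),\qquad w_j(t)=\lambda^j\exp\Big\{-\sum_{0\le i<j}q(V^it)\Big\}.\tag{3.1}$$

Let $N=\lfloor1/\epsilon\rfloor$ and $c_d=d^{-2}25^{-d}$. We claim that

$$\sum_{0\le i<j}q(V^it)\ge c_d\,j\,q(t)\qquad(1\le j\le N).\tag{3.2}$$

For $1\le l\le N$ the eigenvalues $\mu_1,\dots,\mu_d$ of $V^l$ have modulus at least $(1-\epsilon)^{1/\epsilon}\ge1/4$. The Cayley–Hamilton identity $\prod_i(I-V^l/\mu_i)=0$ therefore gives

$$I=\sum_{p=1}^d\alpha_pV^{lp},\qquad\sum_p|\alpha_p|\le5^d.$$

Since $q^{1/2}$ is a seminorm, $q(t)\le25^d\sum_{p=1}^dq(V^{lp}t)$. Sum this over $1\le l\le l_0=\lfloor(j-1)/d\rfloor$. Each exponent occurs at most $d$ times, so

$$(l_0+1)\,q(t)\le d\,25^d\sum_{0\le i<j}q(V^it).$$

As $l_0+1\ge j/d$, this proves (3.2).

Thus $w_j\le e^{-c_djq}$ for $j\le N$, and $w_j\le\lambda^je^{-c_dNq}$ for $j>N$. Since $N(1-\lambda)\ge1/2$, wherever $q>0$ we have

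$$m\sum_jw_j\le\frac{1-e^{-q}}{1-e^{-c_dq}}+\frac{qe^{-c_dNq}}{1-\lambda}\le\frac3{c_d}.$$

The Cauchy–Schwarz inequality in (3.1) now yields

$$m(t)^2\psi(t)^2\le\frac3{c_d}\sum_jm(t)w_j(t)\,r(V^jt)^2.$$

Integrate, substitute $u=V^jt$ in the $j$-th term, and use $\lambda\le|\det V|$. With $q_j=q(V^{-j}u)$ we get

$$\|m\psi\|^2\le\frac3{c_d}\int r(u)^2\sum_{j\ge0}(1-e^{-q_j})e^{-(q_1+\dots+q_j)}\,du.$$

The term $j=0$ is at most 1. For $j\ge1$ the term is at most $e^{-(q_1+\dots+q_{j-1})}-e^{-(q_1+\dots+q_j)}$, and these differences sum to at most 1. Hence $\|m\psi\|^2\le(6/c_d)\|r\|^2$. ∎

**THEOREM 3.2.** *Suppose (A.1), and let (1.5) hold with $k$ minimal. There is a $c=c(f)>0$ such that, for large $n$,*

$$c\,R_n(g)\le R_n^*(f)\le(4\pi)^{-(d-k)/2}R_n(g),\qquad R_n^*(f)\ge c\,n^{-4/(4+k)}.$$

PROOF. The upper bound is (1.6). Since $g\in L^2$, it implies $R_n^*(f)\to0$.

Choose $\theta_n=(A_n,a_n,H_n)$ with $M_n(\theta_n)\le R_n^*(f)+n^{-2}$. Then $\delta_n=\|T_{\theta_n}f-f\|\to0$. Let $\tilde\theta_n=(\tilde A_n,\tilde a_n,S_n\oplus0)$ be given by Proposition 2.3. By (2.3) we have $\delta_n>0$ and

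$$v(H_n)\ge(1+o(1))(4\pi)^{-d/2}(\det S_n)^{-1/2}\ge c\,\delta_n^{-k/2}\to\infty.\tag{3.3}$$

As $\|T_{\theta_n}f\|$ is bounded, (1.4) gives $M_n(\theta_n)\sim\delta_n^2+v(H_n)/n$. By (3.3) this is at least $c\,n^{-4/(4+k)}$, whether $\delta_n$ is above or below $n^{-2/(4+k)}$. This proves the last assertion, and shows that

$$R_n^*(f)\sim\delta_n^2+v(H_n)/n.\tag{3.4}$$

Apply Lemma 3.1 to $\tilde\theta_n$ with $\epsilon=K\delta_n$. The window $S_n\oplus0$ acts on the factor $g$ alone, so

$$\|\phi_{S_n}*g-g\|\le K\delta_n.\tag{3.5}$$

From (3.3), (3.4) and (3.5),

$$R_n(g)\le\|\phi_{S_n}*g-g\|^2+v(S_n)/n\le KR_n^*(f).\qquad∎$$

The theorem depends on the kernel being Gaussian. Let $\varepsilon_0,\varepsilon_1,\dots$ be i.i.d. with the Epanechnikov p.d.f., and let $f$ be the p.d.f. of $\sum_j2^{-j}\varepsilon_j$. With that kernel in (1.1), the choice $s=2$, $h=1$ is unbiased. Its mean error is $O(1/n)$, although $f$ is not normal.

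## 4. Limit of the minimal error

Let $\mathcal W^2$ be the Sobolev class defined by $\int|t|^4|\varphi_f(t)|^2dt<\infty$. Put

$$\Gamma(f)=\inf_{B,b,Q}\Big\{\|L_{B,b,Q\oplus0}f\|^2+(4\pi)^{-d/2}(\det Q)^{-1/2}\Big\}.\tag{4.1}$$

Here $B$ is a $d\times d$ matrix, $b\in R^d$, and $Q$ is a positive definite $k\times k$ matrix. The norm of a distribution outside $L^2$ is taken to be infinite.

**THEOREM 4.1.** *Under the conditions of Theorem 3.2,*

$$\lim_{n\to\infty}n^{4/(4+k)}R_n^*(f)=\Gamma(f)\in(0,\infty].$$

*The limit is finite if and only if $f\in\mathcal W^2$.*

PROOF. Put $\tau_n=n^{-2/(4+k)}$, so that $n\tau_n^2=\tau_n^{-k/2}$. Suppose that $R_n^*(f)/\tau_n^2$ has a finite limit along a subsequence, and use the notation of the preceding proof. Then $\delta_n=O(\tau_n)$. By (2.3), along a further subsequence,

$$(\tilde A_n-I,\tilde a_n,S_n)/\tau_n\to(B,b,Q).$$

By (3.3) and (3.4), $Q$ is positive definite and

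$$\liminf\frac{v(H_n)}{n\tau_n^2}\ge(4\pi)^{-d/2}(\det Q)^{-1/2}.$$

By (2.1), $(T_{\tilde\theta_n}f-f)/\tau_n\to L_{B,b,Q\oplus0}f$ as distributions. Hence $\liminf\delta_n/\tau_n\ge\|L_{B,b,Q\oplus0}f\|$. With (3.4) this proves $\liminf R_n^*(f)/\tau_n^2\ge\Gamma(f)$.

If such a subsequence exists, then (3.5) and Fatou's lemma also give $(t^\top Qt)\varphi_g(t)\in L^2$. So $f\in\mathcal W^2$ in that case.

For the opposite inequality, take $(B,b,Q)$ giving a finite value in (4.1). Write $\theta(\tau)=(e^{\tau B},a_\tau,H_\tau)$ for the semigroup of $(B,b,Q\oplus0)$, and define $\theta=(A,a_\tau,H)$ by

$$A=e^{\tau B}(I_k\oplus0),\qquad H=H_\tau+e^{\tau B}(0\oplus I_{d-k})e^{\tau B^\top}.$$

By (1.5), $T_\theta f=T_{\theta(\tau)}f$. So (2.2) gives $\|T_\theta f-f\|/\tau\to\|L_{B,b,Q\oplus0}f\|$ as $\tau\downarrow0$. Moreover

$$H_{11}=\tau Q+O(\tau^2),\qquad H_{12}=O(\tau),\qquad H_{22}=I+O(\tau),$$

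whence $\det H\sim\tau^k\det Q$. Taking $\tau=\tau_n$ in (1.4) proves $\limsup R_n^*(f)/\tau_n^2\le\Gamma(f)$.

The limit is positive by Theorem 3.2. If $f\in\mathcal W^2$, the choice $B=0$, $b=0$ shows that it is finite. ∎

On the line we can find the limiting efficiency whether or not $\Gamma(f)$ is finite. Define

$$\rho_f=\frac{9\,\|f'\|^4}{4\,\|f''\|^2\,\min_\mu\|(x-\mu)f'\|^2}\qquad\text{if }f\in\mathcal W^2\text{ and }xf'\in L^2,$$

and $\rho_f=0$ otherwise. The computation for smooth $f$ below is a least squares form of the bias calculation of Jones [11]. Theorem 4.1 guarantees that no other choice of parameters does better.

**THEOREM 4.2.** *If $d=1$ and (A.1) holds, then*

$$\lim_{n\to\infty}\frac{R_n^*(f)}{R_n(f)}=(1-\rho_f)^{1/5}>0.$$

PROOF. First let $f\in\mathcal W^2$. The function

$$\Phi(\beta)=\inf_{Q>0}\{\beta Q^2/4+(4\pi Q)^{-1/2}\}$$

is proportional to $\beta^{1/5}$. We have the classical limit $n^{4/5}R_n(f)\to\Phi(\|f''\|^2)$, which also follows from the preceding proof with $B=b=0$. Theorem 4.1 gives

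$$n^{4/5}R_n^*(f)\to\Phi(\beta^*)>0,\qquad\beta^*=\inf_{B,b}\|f''-\{(Bx+b)f\}'\|^2.$$

Since $f'$ is orthogonal to $f''$, the minimum with $B=0$ is $\|f''\|^2$. If $xf'\notin L^2$, no other $B$ gives a finite value. If $xf'\in L^2$, put $p_\mu=\{(x-\mu)f\}'$. Integration by parts gives

$$\langle f'',p_\mu\rangle=-\tfrac32\|f'\|^2,\qquad\|p_\mu\|=\|(x-\mu)f'\|.$$

Projecting $f''$ on $p_\mu$ and optimizing over $\mu$, we obtain $\beta^*=(1-\rho_f)\|f''\|^2$.

Now let $f\notin\mathcal W^2$. Use the sequence in the proof of Theorem 3.2, dropping the index $n$. Put

$$\psi=|\varphi_f|/\sqrt{2\pi},\qquad\kappa(t)=e^{-St^2/2},\qquad m=1-\kappa,\qquad\beta=\|m\psi\|=\|\phi_S*f-f\|.$$

Since $S\to0$, Fatou's lemma gives $S/\beta\to0$. For each $T>0$,

$$\int m\psi^2\le\tfrac12ST^2\|\psi\|^2+\beta\Big(\int_{|t|>T}\psi^2\Big)^{1/2}.$$

Therefore $\int m\psi^2=o(\beta)$.

By (1.3), $\psi(t)\le\kappa(t)\psi(\tilde At)+r(t)$ with $\|r\|=\delta$. Multiply by $m\psi$, integrate, and use $2\psi(t)\psi(\tilde At)\le\psi(t)^2+\psi(\tilde At)^2$. This gives

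$$\int m\psi^2\le\frac12\int\Big\{(m\kappa)(t)+\tilde A^{-1}(m\kappa)(t/\tilde A)\Big\}\psi(t)^2dt+\beta\delta.$$

Both $m\kappa$ and $|t(m\kappa)'(t)|$ are at most $K\min(St^2,1)$, and $|\tilde A-1|\le K\delta$. So the two terms in braces differ by at most $K\delta\,m(t)$. Subtracting $\int m\kappa\psi^2$ from both sides, we find

$$\beta^2\le\beta\delta+K\delta\int m\psi^2=(1+o(1))\beta\delta.$$

By (3.3) and (3.4), $R_n(f)\le\beta^2+v(S)/n\le(1+o(1))R_n^*(f)$. Since $R_n^*(f)\le R_n(f)$, the ratio tends to 1. ∎

The inequality $\rho_f\le1$ is the one-dimensional case of the second order uncertainty principle of Cazacu *et al.* [4]. For the Cauchy density, Parseval's formula gives $\rho_f=3/4$, so the limiting efficiency is $4^{-1/5}\approx0.758$.

For the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, the value $\rho_f$ is continuous in $\mu$. It tends to 1 as $\mu\to0$ and to 0 as $\mu\to\infty$. Thus every efficiency in $(0,1)$ occurs, and the first constant in Theorem 3.2 cannot be made independent of $f$.

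## 5. Parameters chosen from the data

The best shrink parameter in [16] minimizes the actual error $ISE_n$, so it uses both the sample and $f$. We now show that this knowledge gains nothing to first order, and that $R_n^*(f)$ can be reached from the sample alone. In this section the coordinates are arbitrary. Neither $k$ nor the decomposition (1.5) is supposed known.

Let $\Theta_n=\{\theta:|\theta|\le n,\ H\ge n^{-3}I\}$. Let $\hat\theta_n$ minimize over $\Theta_n$ the least squares cross-validation criterion

$$CV_n(\theta)=\|\hat f_n(\cdot;\theta)\|^2-\frac2{n(n-1)}\sum_{i\ne j}\phi_H(X_i-AX_j-a).$$

Stone [15] proved the optimality of cross-validation for the ordinary estimator under boundedness conditions on the density. We follow his plan of comparing $ISE_n$ and $CV_n$ with $M_n$ uniformly. Theorem 3.2 lets us do without boundedness.

We use two known inequalities, each valid for $x\ge1$ outside an event of probability at most $K_0e^{-x}$, where $K_0$ is universal. If $|\zeta|\le\beta$ and $E\zeta(X)^2\le\sigma^2$, Bernstein's inequality gives

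$$\Big|\frac1n\sum_j\zeta(X_j)-E\zeta(X)\Big|\le K_0x\Big(\frac\sigma{\sqrt n}+\frac\beta n\Big).\tag{5.1}$$

Call $\chi$ canonical if $E\chi(X,y)=E\chi(y,X)=0$ for all $y$. If also $|\chi|\le\beta$ and $E\chi(X_1,X_2)^2\le\sigma^2$, then

$$\Big|\frac1{n^2}\sum_{i\ne j}\chi(X_i,X_j)\Big|\le K_0x^2\Big(\frac\sigma n+\frac\beta{n^{3/2}}\Big).\tag{5.2}$$

This is a weakened form of the inequality of Giné *et al.* [8]; see also Houdré and Reynaud-Bouret [10].

**THEOREM 5.1.** *Suppose (A.1) and (A.2). Then, with probability one,*

$$\frac{\inf_\theta ISE_n(\theta)}{R_n^*(f)}\to1,\qquad\frac{ISE_n(\hat\theta_n)}{R_n^*(f)}\to1,\qquad\frac{\inf_HISE_n(I,0,H)}{R_n(f)}\to1.$$

*The infima are not restricted to $\Theta_n$.*

PROOF. Fix $\theta$ and write $M=M_n(\theta)$, $v=v(H)$ and $\Delta=T_\theta f-f$. Theorem 3.2 gives $M\ge cn^{-4/5}$. With (1.4), it follows that for large $n$, uniformly in $\theta$,

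$$\|\Delta\|^2\le M,\qquad\|f\|^2+\|T_\theta f\|^2\le Kn^{4/5}M,\qquad v\le KnM.\tag{5.3}$$

Call a term *negligible* if its modulus is at most $Kn^{-1/20}(\log n)^KM$ outside an event of probability $K\exp(-\log^3n)$, with $K$ independent of $\theta$. Taking $x=\log^3n$, we see that the left side of (5.1) is negligible if

$$\beta\le Kn^{1/2}M\log^dn,\qquad\sigma^2\le Kn^{9/10}M^2\log^dn.\tag{5.4}$$

Likewise the left side of (5.2) is negligible if

$$\beta\le KnM,\qquad\sigma^2\le Kn^{9/5}M^2.\tag{5.5}$$

*The error $ISE_n$.* Put $\xi_y=\phi_H(\cdot-Ay-a)$ and $\chi(y,z)=\langle\xi_y-T_\theta f,\xi_z-T_\theta f\rangle$. Then

$$ISE_n(\theta)-M=\frac2n\sum_j\langle\Delta,\xi_{X_j}-T_\theta f\rangle+\frac1{n^2}\sum_j\{\chi(X_j,X_j)-E\chi(X,X)\}+\frac1{n^2}\sum_{i\ne j}\chi(X_i,X_j).$$

The kernel $\chi$ is the canonical projection of $\langle\xi_y,\xi_z\rangle$, which lies in $[0,v]$. Hence $|\chi|\le4v$ and

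$$E\chi(X_1,X_2)^2\le v\,E\langle\xi_{X_1},\xi_{X_2}\rangle=v\|T_\theta f\|^2\le Kn^{9/5}M^2.$$

So the third sum is negligible by (5.5). The second is negligible by (5.4), because $|\chi|/n\le KM$.

In the first sum each inner product is bounded by $2\sqrt{Mv}\le Kn^{1/2}M$. The covariance operator of $\xi_X$ has Hilbert–Schmidt norm $\{E\chi(X_1,X_2)^2\}^{1/2}$. So each inner product has variance at most $Kn^{9/10}M^2$, and (5.4) applies. Thus $ISE_n(\theta)-M$ is negligible.

*The criterion $CV_n$.* Write $\nu_n(\zeta)=n^{-1}\sum_j\zeta(X_j)-E\zeta(X)$. Hoeffding's decomposition gives

$$CV_n(\theta)=ISE_n(\theta)-\|f\|^2-2\nu_n(T_\theta f)-2U_n(\theta).$$

Here $U_n(\theta)$ is the U-statistic of the canonical projection of $(y,z)\mapsto\xi_z(y)$. This function lies in $[0,2^{d/2}v]$, so its second moment is at most $2^{d/2}v\langle T_\theta f,f\rangle$. By (5.3) and (5.5), $U_n(\theta)$ is negligible.

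Let $\theta_n^*$ minimize $M_n$ over $\Theta_n$, with window matrix $H^*$. For $\theta\in\Theta_n$ put $D=T_\theta f-T_{\theta_n^*}f$. Then $\|D\|\le2\sqrt M$ and $v(H^*)\le KnM$. The Fourier transform of $D$ is bounded in modulus by $e^{-t^\top Ht/2}+e^{-t^\top H^*t/2}$.

The union of the ellipsoids $t^\top Ht\le\log^2n$ and $t^\top H^*t\le\log^2n$ has volume at most $KnM\log^dn$. Outside it, the above bound has integral at most $KnM\exp(-\frac14\log^2n)$. Fourier inversion, with the Cauchy–Schwarz inequality on the union, gives

$$\sup|D|\le Kn^{1/2}M\log^{d/2}n.$$

By (5.3),

$$ED(X)^2\le\sup|D|\cdot\|D\|\,\|f\|\le Kn^{9/10}M^2\log^{d/2}n.$$

So $\nu_n(D)$ is negligible. Consequently $CV_n(\theta)-M-\omega_n$ is negligible, where $\omega_n=-\|f\|^2-2\nu_n(T_{\theta_n^*}f)$ does not depend on $\theta$.

*Uniformity.* The set $\Theta_n$ has an $\exp(-\log^2n)$-net with $\exp\{O(\log^2n)\}$ points. By the Borel–Cantelli lemma, almost surely the preceding bounds hold at all these points for large $n$.

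On the convex set $\Theta_n$, the function $\xi_y$ is bounded by $n^K$ and its derivative in $\theta$ by $n^K(1+|y|)$, both in $L^2$ and in the supremum norm. We may take $\gamma\le1$ in (A.2). Moving $\theta$ to the nearest net point then changes $\xi_y$, in either norm, by at most

$$2n^K(1+|y|)^\gamma\exp(-\gamma\log^2n).$$

By (A.2) and the strong law of large numbers, $M_n$, $ISE_n$ and $CV_n$ change by $o(1/n)$, uniformly and almost surely. Hence

$$\sup_{\theta\in\Theta_n}\frac{|ISE_n(\theta)-M_n(\theta)|+|CV_n(\theta)-M_n(\theta)-\omega_n|}{M_n(\theta)}\to0\quad a.s.\tag{5.6}$$

*Parameters outside $\Theta_n$.* If $M_n(\theta_n)\to0$, then $\theta_n$ is bounded by Lemma 2.1, and $v(H_n)=O(n)$ by (5.3). The least eigenvalue of $H_n$ is then at least a constant times $n^{-2}$. So $\theta_n\in\Theta_n$ for large $n$. In particular $M_n(\theta_n^*)\sim R_n^*(f)$.

Now fix a sample sequence for which (5.6) holds and the empirical laws converge weakly to the law of $X$. If $ISE_n(\theta_n)\to0$, then Lemma 2.1, applied to the empirical laws, shows that $\theta_n$ is bounded. Since the kernel is positive, $v(H_n)/n\le\|\hat f_n(\cdot;\theta_n)\|^2=O(1)$. Again $\theta_n\in\Theta_n$ for large $n$.

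By (5.6), $ISE_n(\theta_n^*)\sim R_n^*(f)\to0$. So the last paragraph applies to any sequence which comes within $n^{-2}$ of $\inf_\theta ISE_n(\theta)$, and (5.6) gives the first assertion. The same argument with $A=I$ and $a=0$ gives the third. Finally, $CV_n(\hat\theta_n)\le CV_n(\theta_n^*)$ and (5.6) imply $M_n(\hat\theta_n)\sim M_n(\theta_n^*)$, which gives the second. ∎

For $d=1$, under (A.1) and (A.2), Theorems 4.2 and 5.1 together give

$$\frac{\inf_\theta ISE_n(\theta)}{\inf_hISE_n(1,0,h^2)}\to(1-\rho_f)^{1/5}\quad a.s.\tag{5.7}$$

This bounds every rule for choosing $s$ and $h$ in (1.1), including rules which first centre and rescale the data. For the three normal mixtures simulated in [16], no such rule can gain more than a constant factor. The double exponential density is not in $\mathcal W^2$, so for it the limit in (5.7) is 1. The saving of about 20 per cent reported for that density in Table 2 of [16] is therefore a finite sample effect, and no choice of the shrink parameter can preserve it as $n\to\infty$.

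## References

[1] Billingsley, P. : Convergence of types in $k$-space, *Z. Wahrsch. Verw. Gebiete*, **5** (1966), 175-179.

[2] Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. : In search of non-Gaussian components of a high-dimensional distribution, *J. Mach. Learn. Res.*, **7** (2006), 247-282.

[3] Bramanti, M., Cupini, G., Lanconelli, E. and Priola, E. : Global $L^p$ estimates for degenerate Ornstein–Uhlenbeck operators, *Math. Z.*, **266** (2010), 789-816.

[4] Cazacu, C., Flynn, J. and Lam, N. : Sharp second order uncertainty principles, *J. Funct. Anal.*, **283** (2022), 109659.

[5] Choi, E. and Hall, P. : Data sharpening as a prelude to density estimation, *Biometrika*, **86** (1999), 941-947.

[6] Friedman, J. H., Stuetzle, W. and Schroeder, A. : Projection pursuit density estimation, *J. Amer. Statist. Ass.*, **79** (1984), 599-608.

[7] Fryer, M. J. : Some errors associated with the nonparametric estimation of density functions, *J. Inst. Maths. Applics.*, **18** (1976), 371-380.

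[8] Giné, E., Latała, R. and Zinn, J. : Exponential and moment inequalities for U-statistics, *High Dimensional Probability II*, Birkhäuser, (2000), 13-38.

[9] Hall, P. and Minnotte, M. C. : High order data sharpening for density estimation, *J. Roy. Statist. Soc. B*, **64** (2002), 141-157.

[10] Houdré, C. and Reynaud-Bouret, P. : Exponential inequalities, with constants, for U-statistics of order two, *Stochastic Inequalities and Applications*, Birkhäuser, (2003), 55-69.

[11] Jones, M. C. : On correcting for variance inflation in kernel density estimation, *Comp. Statist. & Data Anal.*, **11** (1991), 3-15.

[12] Priola, E. : $L^p$-parabolic regularity and non-degenerate Ornstein–Uhlenbeck type operators, arXiv:1405.5061, (2014).

[13] Rosenblatt, M. : Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27** (1956), 832-837.

[14] Silverman, B. W. and Young, G. A. : The bootstrap : To smooth or not to smooth, *Biometrika*, **74** (1987), 469-479.

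[15] Stone, C. J. : An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.*, **12** (1984), 1285-1297.

[16] Takeuchi, H. : On a role of a scale parameter when using the Gaussian kernel density estimator, *Bull. Inf. Cybernet.*, **28** (1996), 1-13.

[17] Urbanik, K. : Lévy's probability measures on Euclidean spaces, *Studia Math.*, **44** (1972), 119-148.

[18] West, M. : Approximating posterior distributions by mixtures, *J. Roy. Statist. Soc. B*, **55** (1993), 409-422.
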